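# Feature selection under an arbitrary group of rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm that is invariant under all rotations needs $\Omega(n)$ examples to learn one relevant feature out of $n$ (Ng, 2004). We determine the corresponding cost, to within a factor of $\log^4 n$, for *every* closed group $G$ of orthogonal matrices. The cost is a sum of two terms: the dimension of the orbit of a feature, and the number of components of a feature that a subgroup of $G$ can turn independently. Thus the two known ways in which symmetry defeats feature selection, continuous rotation and sign flips in a hidden basis, are in a precise sense the only ways. It follows that a symmetry which permits learning one feature also permits learning sparse linear classifiers and small networks of a few features, and that it is compatible with a form of $L_1$ regularization. For groups containing all permutations of the features, the only possible rates are *logarithmic* and *linear*. The main tool is a new structure theorem for orbits of finite matrix groups.

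## 1. Introduction

We study supervised learning with many irrelevant features, and ask which symmetries an algorithm can have while still learning from few examples.

Ng (2004) treated two cases. Logistic regression with $L_1$ regularization is invariant under permutations and sign changes of the $n$ features, and its sample complexity grows logarithmically in $n$. Logistic regression with $L_2$ regularization is invariant under all rotations, and this alone forces it to use $\Omega(n)$ examples on some problem whose label is a threshold of one feature. Many groups lie between these two, or are comparable to neither. An algorithm may be invariant under rotations within blocks of features, under separate rotations of the rows and columns of a matrix input, under fractional shifts of a signal, or under a Hadamard transform.

The cost of such an invariance cannot be read from the size or the dimension of the group. In Section 5 we give two actions of the circle group, one of which permits feature selection from polylogarithmically many examples, while the other requires linearly many. We also give a single rotation matrix such that invariance under it implies Ng's lower bound.

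In this paper, we answer the question for all closed groups $G$ of orthogonal matrices. Let $m_G(\epsilon)$ be the number of examples that the best $G$-invariant algorithm needs in order to learn a threshold of one feature to error $\epsilon$. We define a number $\kappa(G)$ from the orbits of $G$ and the eigenvalues of its subgroups, and prove that

$$c\,\frac{\kappa(G)+\log n}{\epsilon}\;\le\; m_G(\epsilon)\;\le\; C\,\frac{\kappa(G)\log^4 n+\log n}{\epsilon} \tag{1}$$

for $0<\epsilon\le 1/8$, with absolute constants $c,C>0$. The upper bound is our main result. It is a converse to Ng's theorem, and it extends from one feature to general parametric models of $r$ features. Like Ng's lower bound, (1) concerns the worst case over input distributions. We make no claims about running time.

Earlier bounds on the sample cost of invariance concern particular groups. Kivinen et al. (1997), Warmuth and Vishwanathan (2005) and Warmuth et al. (2021) obtained linear lower bounds from Hadamard matrices, and one of the two terms in $\kappa$ abstracts the sign flipping argument in that line of work. Warmuth et al. (2024) and Ghosh et al. (2026) treated rotationally invariant algorithms with noisy labels. The closest work is that of Li et al. (2021). They showed that, for compact $G$, invariant learning of a class is equivalent to unrestricted learning of its closure under $G$, and they proved lower bounds for the orthogonal and permutation groups. This equivalence is our starting point. It leaves open how complex the closure is, which is what we determine. Abbe and Boix-Adserà (2022) gave lower bounds for general groups on a different resource, the running time of noisy gradient descent. A separate literature studies the benefit of symmetry when the *target* is invariant (e.g., Shao et al., 2022; Tahmasebi & Jegelka, 2023).

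Our structure theorem is related to Jordan's theorem on finite matrix groups (see Collins, 2007), and to Green's (2020) bound on the width of their orbits. Like the results of Collins and Green, it relies on the classification of finite simple groups.

## 2. Preliminaries

A training set $S=\{(x^{(i)},y^{(i)})\}_{i=1}^m$ is drawn i.i.d. from a distribution on $\mathbb R^n\times\{0,1\}$, where $n\ge4$. An algorithm $L$, possibly randomized, returns a classifier $L[S]$. Error means 0/1 misclassification error unless we say otherwise. Logarithms are to base 2, and all implied constants are absolute. We write $O(n)$ and $U(n)$ for the orthogonal and unitary groups, $e_1,\dots,e_n$ for the standard basis, and $gS$ for the training set with every input multiplied by $g$.

**Definition 2.1:** Let $G$ be a closed subgroup of $O(n)$. An algorithm $L$ is **$G$-invariant** if, for all $S$ and $g\in G$, the random functions $x\mapsto L[S](x)$ and $x\mapsto L[gS](gx)$ have the same distribution. A **single-feature problem** is a distribution under which $y=1\{x_i\ge t\}$ for some $i$ and $t$. We let $m_G(\epsilon)$ be the least $m$ for which some $G$-invariant algorithm has error at most $\epsilon$, with probability at least $0.99$, on every single-feature problem.

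A *character* of a group $H$ will always mean a homomorphism from $H$ to the complex unit circle. Characters $\chi_1,\dots,\chi_d$ are *dissociated* if a product $\prod_j\chi_j^{a_j}$ with $a_j\in\{-1,0,1\}$ is identically 1 only when all $a_j$ are zero. For characters with values $\pm1$, this says that all $2^d$ sign patterns are attained. If $H\le U(n)$, then $\chi$ *occurs in* $v\in\mathbb C^n$ if there is a vector $z$ with $\langle v,z\rangle\neq0$ and $hz=\chi(h)z$ for all $h\in H$. In that case

$$\langle hv,z\rangle=\chi(h)\,\langle v,z\rangle . \tag{2}$$

**Definition 2.2:** Let $\varphi(G,v)$ be the largest $d$ such that some subgroup of $G$ has $d$ dissociated characters that occur in $v$. Put

$$\kappa(G,v)=\dim(Gv)+\varphi(G,v),$$

where $\dim(Gv)$ is the dimension of the orbit as a manifold. Finally, put $\kappa(G)=\max_i\kappa(G,e_i)$ and $\varphi(G)=\max_i\varphi(G,e_i)$.

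For example, $O(n)$ has $\dim(Ge_1)=n-1$. The group of all sign changes in a Hadamard basis has $\dim(Ge_1)=0$ and $\varphi(G,e_1)=n$.

We will use three elementary facts. Spans in them, and in Appendix A, are over $\mathbb C$.

**(F1)** We have $\varphi(G,v)\le\dim\operatorname{span}(Gv)$ and $\varphi(G,v)\le\log|Gv|$. For the first bound, project the vectors $z$ onto the span, and note that distinct characters have orthogonal eigenvectors. For the second, the $2^d$ products of subsets of a dissociated set are distinct characters. By (2) they are linearly independent functions on $Hv$.

**(F2)** We have $\varphi(G,gv)=\varphi(G,v)$ for $g\in G$, by conjugation. Also, $\varphi$ cannot increase when we pass to a subgroup, or when we restrict a group to an invariant subspace containing $v$.

**(F3)** Suppose that $H$ acts on $\operatorname{span}(Hv)$ by commuting matrices. Then $v=\sum_\chi v_\chi$ is an orthogonal sum of at most $n$ eigenvectors, one for each character occurring in $v$. If $\chi_1,\dots,\chi_d$ is a maximal dissociated set of these characters, then by maximality each of the others equals $\prod_j\chi_j^{a_j}$ for some $a\in\{-1,0,1\}^d$.

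For a class $\mathcal C$ of classifiers, let $\mathcal C_G=\{x\mapsto h(gx):h\in\mathcal C,\ g\in G\}$. All classes below are semialgebraic, so the usual measurability conditions hold. The following reduction is due to Ng (2004) and Li et al. (2021).

**Proposition 2.3:** *Let $d=\mathrm{VC}(\mathcal C_G)$.*

*(a) If the labels are given by a member of $\mathcal C$, some $G$-invariant algorithm attains error $\epsilon$ with probability $1-\delta$ from $O((d+\log\frac1\delta)/\epsilon)$ examples. For arbitrary labels, $O((d+\log\frac1\delta)/\epsilon^2)$ examples suffice to come within $\epsilon$ of the best member of $\mathcal C$.*

*(b) If $d\ge2$ and $\epsilon\le1/8$, then every $G$-invariant algorithm needs $(d-1)/(32\epsilon)$ examples to attain error $\epsilon$ with probability $0.99$ on all problems labeled by members of $\mathcal C$.*

**Proof.** (a) Some algorithm $L$ has these guarantees for $\mathcal C_G$ (Hanneke, 2016; Anthony & Bartlett, 1999). Draw $g$ from Haar measure on $G$, and predict $L[gS](gx)$. This algorithm is $G$-invariant. It keeps the guarantees because $\mathcal C_G$ is closed under $G$.

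(b) With fewer examples, the algorithm fails on some input distribution with some target $x\mapsto h(gx)$ (Ehrenfeucht et al., 1989). By invariance it also fails on the examples $(gx,h(gx))$, which are labeled by $h$. $\square$

The *pseudo-dimension* of a class of real functions $f$ is the largest $q$ for which there are points $x_a$ and thresholds $t_a$ such that $(1\{f(x_a)\ge t_a\})_{a\le q}$ takes all $2^q$ values. Let $\operatorname{Pdim}(\Omega)$ be the pseudo-dimension of the functions $x\mapsto u^Tx$, $u\in\Omega$. At least a third of the $t_a$ have the same sign (positive, negative or zero), and rescaling the corresponding points makes those thresholds equal. Hence, for some $t\in\{-1,0,1\}$,

$$\mathrm{VC}\big(\{x\mapsto1\{u^Tx\ge t\}:u\in\Omega\}\big)\ge\operatorname{Pdim}(\Omega)/3. \tag{3}$$

## 3. Invariant feature selection

We consider classifiers that choose $r$ features and apply a parametric model to them. A function $f:\mathbb R^p\times\mathbb R^r\to\{0,1\}$, with $p,r\ge1$, is a *model of order* $\Delta\ge2$ if $f(\theta,z)$ is determined by the signs of at most $\Delta$ polynomials in $(\theta,z)$, each of degree at most $\Delta$. Thresholds and linear classifiers have order 2. A thresholded ReLU network with $s$ units has $\log\Delta=O(s)$, since each unit computes one polynomial for each activation pattern.

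**Theorem 3.1:** *Let $G\le O(n)$ be closed, let $\kappa=\kappa(G)$, and let $f$ be a model of order $\Delta$. Let $\mathcal C$ consist of the classifiers $x\mapsto f(\theta,x_{i_1},\dots,x_{i_r})$ for all $\theta\in\mathbb R^p$ and all $i_1,\dots,i_r$. Then*

$$\mathrm{VC}(\mathcal C_G)=O\big(r\kappa\log^4n+r\log n+(p+r\kappa)\log(n\Delta)\big).$$

Taking $p=r=1$ and applying Proposition 2.3 gives the upper bound in (1).

The proof, in Appendix B, shows that a substantial fraction of any finite subset of an orbit can be parameterized by one polynomial map in $2\kappa$ variables. The difficult case is that of a finite group, which has no continuous parameters to start from. It is handled by the following theorem, proved in Appendix A.

**Theorem 3.2:** *Let $F\le U(n)$ be finite and let $v\in\mathbb C^n$. There is a subgroup $H\le F$ that acts on $\operatorname{span}(Hv)$ by commuting matrices and satisfies*

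$$|Hv|\ \ge\ 2^{-C\varphi(F,v)\log^4n}\,|Fv|.$$

Jordan's theorem supplies an abelian subgroup with a loss of $2^{O(n\log n)}$, which is too large to say anything about learning from fewer than $n$ examples. Theorem 3.2 asks for commutativity only on the span of the new orbit. In exchange, the exponent depends polylogarithmically on $n$ for given $\varphi$.

**Remark.** There is a $G$-invariant form of $L_1$ regularized logistic regression for every $G$. For $u\in\Omega=\bigcup_iGe_i$, let $\psi_u(x)$ be $u^Tx$ clipped to $[-1,1]$. Minimize the empirical logloss, to within $\epsilon/2$, over scores $\sum_u\theta_u\psi_u(x)$ with $\theta$ finitely supported and $\|\theta\|_1\le B$. This is a convex problem, possibly of infinite dimension. Its class of scores is closed under $G$, so the randomization in Proposition 2.3 makes the algorithm $G$-invariant.

By (3) and Theorem 3.1, $\operatorname{Pdim}(\Omega)\le q$ for some $q=O(\kappa\log^4n+\log n)$, and clipping cannot increase pseudo-dimension. The $\psi_u$ therefore have Rademacher complexity $O(\sqrt{q/m})$, by chaining and Haussler (1995). The rules for convex hulls and Lipschitz losses (Bartlett & Mendelson, 2002) then show that

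$$m=O\Big((B+1)^2\big(\kappa\log^4n+\log n+\log\tfrac1\delta\big)/\epsilon^2\Big)$$

examples suffice for excess logloss $\epsilon$ with probability $1-\delta$. For inputs in $[-1,1]^n$, the comparison class contains every linear score with $L_1$ norm at most $B$.

## 4. Two obstructions to feature selection

We now show that both terms of $\kappa$ must be paid for.

**Theorem 4.1:** *For every closed $G\le O(n)$ and $v\in\mathbb R^n$, we have $\operatorname{Pdim}(Gv)\ge\kappa(G,v)/49$. Consequently, the lower bound in (1) holds.*

**Proof.** Let $q=\operatorname{Pdim}(Gv)$ and $D=\dim(Gv)$. Take a basis $x_1,\dots,x_D$ of the tangent space of $Gv$ at $v$. The map $u\mapsto(u^Tx_a)_{a\le D}$ is a local diffeomorphism at $v$, so the thresholds $t_a=v^Tx_a$ show that $q\ge D$.

Now let $\chi_1,\dots,\chi_d$ be dissociated characters of $H\le G$ that occur in $v$, where $d=\varphi(G,v)$. We may assume that $d\ge1$, so that $q\ge1$. Replacing $H$ by its closure preserves eigenvectors and dissociation, so we may draw $h$ from Haar measure on $H$. We use the classical Riesz product argument (Rudin, 1960). Dissociation gives $\mathrm E\prod_j(1+s\operatorname{Re}\chi_j(h))=1$ for all real $s$. Since $e^{\lambda a}\le\cosh\lambda+a\sinh\lambda$ for $|a|\le1$,

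$$\mathrm E\exp\Big(\lambda\sum_j\operatorname{Re}\chi_j(h)\Big)\le(\cosh\lambda)^d\le e^{d\lambda^2/2}.$$

Taking $\lambda=1/2$ gives $\mathrm P[\sum_j\operatorname{Re}\chi_j(h)\ge d/2]\le e^{-d/8}$. We can therefore choose greedily at least $e^{d/8}$ elements $h_a\in H$ such that $\sum_j\operatorname{Re}\chi_j(h_ah_b^{-1})<d/2$ for $a\ne b$. Equivalently,

$$\sum_j|\chi_j(h_a)-\chi_j(h_b)|^2>d.$$

By (2), each of the $2d$ numbers $\operatorname{Re}\chi_j(h)$ and $\operatorname{Im}\chi_j(h)$ equals $(hv)^Tx$ for a fixed real vector $x$. Map these numbers affinely from $[-1,1]$ to $[0,1]$. The $h_a$ then give vectors in $[0,1]^{2d}$, any two of which differ by more than $1/8$ on average over the coordinates.

Haussler (1995) showed that a set of $[0,1]$-valued functions of pseudo-dimension at most $q$, which is $\eta$-separated in $L_1$ of a probability measure, has at most $e(q+1)(2e/\eta)^q$ members. With $\eta=1/8$ this gives $d/8\le1+5q$, so $d\le48q$. Thus $\kappa(G,v)\le49q$.

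Finally, let $\mathcal C$ be the class of single-feature thresholds. By (3), $\mathrm{VC}(\mathcal C_G)\ge\kappa(G)/147$. Also, $\mathcal C$ itself shatters $\lfloor\log n\rfloor\ge2$ points, using one feature for each labeling. Proposition 2.3(b) completes the proof. $\square$

Together, Theorems 3.1 and 4.1 show that the single-feature problem is a complete test of whether a symmetry permits sparse learning. For instance, for every $G$, linear classifiers with $r$ nonzero weights can be learned $G$-invariantly from $O(r\,m_G(\epsilon)\log^4n)$ examples.

If we ask only whether polylogarithmically many examples suffice, then $\varphi$ alone decides.

**Proposition 4.2:** *We have $\dim(Gv)\le4\varphi(G,v)^2$. Hence, for a sequence of closed groups $G_n\le O(n)$, the sample complexity $m_{G_n}(1/8)$ is polylogarithmic in $n$ if and only if $\varphi(G_n)$ is.*

**Proof.** Let $G^0$ be the identity component of $G$, and let $K$ be its restriction to the complex span of $G^0v$. Let $T$ be a maximal torus of $K$, of dimension $\rho$. By the classification of compact Lie algebras, $\dim(Gv)\le\dim K\le4\rho^2$.

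The projection of $kv$ onto any weight space of $T$ is a real analytic function of $k\in K$ that is not identically zero. Since $K$ is connected, there is a single $k$ for which all weights occur in $kv$. The weights generate the character group $\mathbb Z^\rho$, because $T$ acts faithfully. So $\rho$ of them are linearly independent, and hence dissociated. By (F2), $\rho\le\varphi(G,v)$. The second statement follows from (1). $\square$

The square is necessary. If $O(k)$ acts on $k\times k$ matrices by left multiplication, the orbit of the identity has dimension $k(k-1)/2$, while $\varphi\le k$.

## 5. Examples and further consequences

The following table gives $\kappa$ for several groups.

| Symmetry | $\kappa(G)$ |
|---|---|
| All rotations | $\Theta(n)$ |
| Independent rotations within blocks of $k\ge2$ features | $\Theta(k)$ |
| Row and column rotations of an $a\times b$ input, $a,b\ge2$ | $\Theta(a+b)$ |
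| Permutations and sign changes of the features | $O(\log n)$ |
| Real Clifford group, $n=2^k$ | $O(\log^2n)$ |
| Circle with frequencies $1,2,3,\dots,n/2$ | $O(\log n)$ |
| Circle with frequencies $1,2,4,\dots,2^{n/2-1}$ | $\Theta(n)$ |

The first two rows follow from the orbit dimension and (F1). In the third, the orbit has dimension $a+b-2$. The matching upper bound follows from Theorem 4.1, since rank-one linear functions have pseudo-dimension $O(a+b)$ by the sign pattern bound stated in Appendix B. The next two rows follow from $\varphi\le\log|Gv|$. The real Clifford group has order $2^{O(\log^2n)}$ (Nebe et al., 2001). It contains the Walsh–Hadamard transform, so feature selection is compatible with symmetries that spread each feature evenly over all coordinates.

In the last two rows, we split $\mathbb R^n$ into $n/2$ orthogonal planes, none of them orthogonal to $e_1$. The angle $\alpha$ acts by turning the $j$th plane through $\omega_j\alpha$, where $\omega_j$ is its frequency. A dissociated set of $d$ integers of magnitude at most $n/2$ has distinct subset sums, so $2^d\le dn+1$ and $d=O(\log n)$. The powers of two, in contrast, are dissociated. They remain so on the cyclic subgroup generated by $\alpha=2\pi/2^{n/2}$. Invariance under this one rotation therefore already forces $\Omega(n/\epsilon)$ examples.

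The second row shows that intermediate rates occur. They disappear if the algorithm must also be indifferent to the order of the features.

**Theorem 5.1:** *If a closed group $G\le O(n)$ contains all permutation matrices, then either $m_G(\epsilon)=\Theta((\log n)/\epsilon)$ or $m_G(\epsilon)=\Theta(n/\epsilon)$, for $0<\epsilon\le1/8$.*

Our method also determines the worst-case cost of a symmetry when the target is not sparse. Put $\kappa^*(G)=\dim G+\max_{v\in\mathbb R^n}\varphi(G,v)$.

**Theorem 5.2:** *Let $G\le O(n)$ be closed and let $\kappa^*=\kappa^*(G)$. If $\mathcal C=\{f(\theta,\cdot):\theta\in\mathbb R^p\}$ for a model $f$ of order $\Delta$ on all $n$ features, then*

$$\mathrm{VC}(\mathcal C_G)=O\big(\kappa^*\log^4n+(p+\kappa^*)\log(n\Delta)\big).$$

*Conversely, there is a single classifier $h$, either a halfspace or $1\{\sum_ix_i^3\ge1\}$, with $\mathrm{VC}(\{h\}_G)=\Omega(\kappa^*)$.*

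For the orthogonal and permutation groups, $\kappa^*$ is $\Theta(n^2)$ and $\Theta(n)$ respectively. These are the two rates found by Li et al. (2021), who also obtained them for fixed input distributions. Theorems 5.1 and 5.2 are proved in Appendix C.

## Appendix A: Proof of Theorem 3.2

We treat 2-groups first and solvable groups second. We then use the result for 2-groups to reduce the general case to the solvable one.

All groups in this appendix are finite. We write $\ell=\log n$ and $\varphi=\varphi(F,v)$. By (F2), $\varphi$ bounds the corresponding number for every subgroup of $F$, every restriction of a subgroup, and every point of $Fv$. For a matrix group $H$, let $V_H=\operatorname{span}(Hv)$, and let $\bar H$ be the restriction of $H$ to $V_H$. We will use two observations repeatedly.

**(A1)** A central element of $\bar H$ that fixes $v$ fixes all of $Hv$, and so is the identity.

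**(A2)** Let $M$ be a group of unitary matrices of size at most $n$, all of whose central elements and commutators are scalars. Then $|M:Z(M)|\le n^2$. Indeed, a noncentral element $x$ is conjugate to $\omega x$ for some scalar $\omega\ne1$, so it has trace zero. Representatives of distinct cosets of $Z(M)$ are therefore orthogonal in the trace inner product.

**Lemma A.1:** *If $F$ is a 2-group, it has a subgroup $H$ of index at most $n^\varphi$ such that $\bar H$ is abelian and is generated by at most $\varphi$ elements.*

**Proof.** We construct a chain $F=H_0>H_1>\cdots$, and control the indices with a potential.

Let $Z_j$ be the center of $\bar H_j$, and let $r_j$ be its least number of generators. By (A1), the characters of $Z_j$ that occur in $v$ have trivial common kernel, so they generate the dual group. By (F3), $r_j\le\varphi$.

Let $E_j\cong\mathbb F_2^{r_j}$ be the group of elements of $Z_j$ with square 1. Call $\chi_1,\dots,\chi_{r_j}$ a *basis* if these characters of $Z_j$ occur in $v$ and their restrictions form a basis of the dual of $E_j$. The restrictions of the occurring characters span that dual. Hence any set of occurring characters that is independent on $E_j$ extends to a basis. Writing $V_{j,\chi}$ for the $\chi$-eigenspace of $Z_j$ in $V_{H_j}$, define

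$$\Psi_j=\min_{\text{bases}}\ \sum_{i=1}^{r_j}\log\dim V_{j,\chi_i}.$$

Then $0\le\Psi_j\le r_j\ell$.

If $\bar H_j$ is abelian, we stop. Otherwise, choose $g\in\bar H_j$ whose image in $\bar H_j/Z_j$ is central and has order 2. The map $k\mapsto[k,g]$ is a homomorphism from $\bar H_j$ into $E_j$. Let its image $B$ have order $2^s$, where $s\ge1$. Its kernel is the centralizer of $g$. We let $H_{j+1}$ be the preimage of this kernel in $H_j$, so that $|H_j:H_{j+1}|=2^s$.

Take a basis attaining $\Psi_j$. At least $s$ of its members are nontrivial on $B$, since their restrictions span the dual of $B$. For each such $\chi_i$, the element $g^2$ is a scalar on $V_{j,\chi_i}$, and some element of $\bar H_j$ anticommutes with $g$ there. So $g$ has two eigenspaces in $V_{j,\chi_i}$, each of half the dimension.

Both $g$ and the elements of $Z_j$ restrict to elements of $Z_{j+1}$, and by (A1) the restriction is injective on $Z_j$. Decomposing $v$ into eigenvectors of $Z_{j+1}$ shows that each $\chi_i$ extends to a character $\chi_i'$ of $Z_{j+1}$ occurring in $v$. The space $V_{j+1,\chi_i'}$ lies in one eigenspace of $g$ within $V_{j,\chi_i}$. The $\chi'_i$ are independent on $E_{j+1}\supseteq E_j$, so adding $r_{j+1}-r_j$ characters completes them to a basis. Therefore

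$$\Psi_{j+1}\le\Psi_j-s+(r_{j+1}-r_j)\ell .$$

The chain stops at some $H_J$. Summing these inequalities gives $\log|F:H_J|\le\Psi_0+(r_J-r_0)\ell\le\varphi\ell$. $\square$

**Lemma A.2:** *Let $K$ be a unitary group on a space of dimension at most $n$, with $\varphi(K,v)\le\varphi$. Let $M$ be a normal subgroup of $K$ with $[M,M]\le Z(M)$. Then $K$ has a subgroup $K'$ of index at most $2^{7\varphi\ell^2}$ such that $[K',M]$ fixes $V_{K'}$ pointwise.*

**Proof.** Let $\chi_1,\dots,\chi_d$ be a maximal dissociated set of characters of $Z(\bar M)$ occurring in $v$, so that $d\le\varphi$. For each $i$, choose an irreducible representation $\rho_i$ of $M$ inside the $\chi_i$-eigenspace of $V_M$. Put $N=\bigcap_i\ker\rho_i$.

By (F3) and (A1), the image of $N$ in $\bar M$ meets $Z(\bar M)$ trivially. A nontrivial normal subgroup of a nilpotent group meets the center nontrivially, so this image is trivial. Thus $N$ fixes $v$.

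By conjugation, $K$ permutes the isomorphism types of the irreducible constituents of $M$ in the ambient space. There are at most $n$ types. So the subgroup $K_1$ that fixes the types of $\rho_1,\dots,\rho_d$ has index at most $n^d$. It normalizes $N$, and each of its elements acts on $M_i=\rho_i(M)$ as conjugation by some matrix. This action fixes scalars and preserves determinants.

By Schur's lemma and (A2), the scalars have index at most $n^2$ in $M_i$. Hence $M_i$ is generated by its scalars and at most $2\ell$ further elements. Each of these has at most $n^3$ possible images under $K_1$: there are at most $n^2$ cosets of the scalars, and at most $n$ elements of a coset have a given determinant. So $K_1$ induces at most $n^{6\ell}$ automorphisms of $M_i$.

Let $K'\le K_1$ be the kernel of the action on all the $M_i$. Its index in $K$ is at most $n^{d(1+6\ell)}\le2^{7\varphi\ell^2}$, and $[K',M]\le N$. Since $N$ fixes $v$ and is normalized by $K'$, it fixes every point of $K'v$. $\square$

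**Lemma A.3:** *If $F$ is solvable, it has a subgroup $H$ of index $2^{O(\varphi\ell^3)}$ with $\bar H$ abelian.*

**Proof.** A solvable group of $n\times n$ matrices has derived length $J=O(\ell)$ (Dixon, 1968). Write the derived series of $F$ as $1=N_0\le\dots\le N_J=F$. We construct $F=H_0\ge\dots\ge H_J$ so that the image of $H_j\cap N_j$ is central in $\bar H_j$.

Given $H_{j-1}$, let $K=\bar H_{j-1}$, and let $M$ be the image of $H_{j-1}\cap N_j$ in $K$. Then $[M,M]$ lies in the image of $H_{j-1}\cap N_{j-1}$, which is central. Apply Lemma A.2, and let $H_j$ be the preimage of $K'$ in $H_{j-1}$. It has the required property. At the end, $\bar H_J$ is abelian and $|F:H_J|\le2^{7J\varphi\ell^2}$. $\square$

From here on we use the classification of finite simple groups. We also use three standard facts: groups of odd order are solvable, outer automorphism groups of finite simple groups are solvable, and the order of a nonabelian finite simple group is divisible by 4. We use Jordan's theorem in the form that a finite subgroup of $U(n)$ has an abelian normal subgroup of index $2^{O(n\log n)}$ (Collins, 2007).

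**Lemma A.4:** *Let $Y$ be a nonabelian composition factor of a finite subgroup of $U(n)$. Then $Y=B_1B_2\cdots B_q$ for some elementary abelian 2-subgroups $B_j$, with $q=O(\ell^2)$.*

**Proof.** We first prove a weak form of a theorem of Feit and Tits (1978): either $Y$ has a faithful projective representation of degree at most $n$, or $|Y|\le2^{4\ell^2}$.

Choose a finite group $X\le U(k)$ with a quotient $X/N\cong Y$, minimizing first $k\le n$ and then $|X|$. No proper subgroup of $X$ maps onto $Y$. Hence $X$ is perfect, every proper normal subgroup of $X$ lies in $N$, and $N$ lies in the Frattini subgroup and so is nilpotent. In particular, every nontrivial quotient of $X$ maps onto $Y$. By minimality of $k$, the group $X$ is irreducible. It is also primitive, since its action on $2\le b\le k$ blocks would give a nontrivial representation of degree $b-1<k$. By Clifford's theorem, every abelian normal subgroup of $X$ consists of scalars.

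If $N$ is abelian, we obtain the required projective representation. Otherwise, let $M$ be the second center of $N$. Then $Z=Z(M)=Z(N)$ consists of scalars, and $1<|M:Z|\le n^2$ by (A2). If $X$ acted trivially on $M/Z$, then for each $y\in M$ the map $x\mapsto[x,y]$ would be a homomorphism from the perfect group $X$ to $Z$. This would make $M$ central, which is false. So $|Y|\le|\operatorname{Aut}(M/Z)|\le(n^2)^{2\ell}$, which proves the claim.

A simple group of Lie type of rank $r$ over a field of size $s$ has order $s^{O(r^2)}$, and its nontrivial complex projective representations have degree $s^{\Omega(r)}$ (Landazuri & Seitz, 1974). By the classification, either $\log|Y|=O(\ell^2)$ or $Y=\mathrm{Alt}(k)$ for some $k\ge6$.

In the first case we apply Theorem 3 of Liebeck et al. (2012): a finite simple group $Y$ is a product of $O(\log|Y|)$ conjugates of any subset with at least two elements. We take the subset to be a subgroup of order 2.

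In the second case, Jordan's theorem gives $\log k=O(\ell)$. There is a sorting network on $k$ inputs of depth $O(\log^2k)$ (Batcher, 1968). The disjoint transpositions in one layer generate an elementary abelian 2-group, so $\mathrm{Sym}(k)$ is a product of $O(\ell^2)$ such groups. The same holds for the setwise stabilizer $P_I\cong\mathrm{Sym}(k-2)$ of a pair $I$ in $\mathrm{Alt}(k)$.

It remains to check that $\mathrm{Alt}(k)=P_IP_JP_I$ for disjoint pairs $I,J$. Given $\sigma\in\mathrm{Alt}(k)$, choose $\alpha\in P_I$ with $\alpha\sigma I$ disjoint from $J$, which is possible because $k\ge6$. Then choose $\beta\in P_J$ with $\beta\alpha\sigma I=I$. Now $\beta\alpha\sigma\in P_I$. $\square$

Call a group *semisimple* if it is a nontrivial direct product of nonabelian simple groups. Consider chains of normal subgroups from $1$ to $F$ in which every factor is solvable or semisimple. Let $\lambda(F)$ be the least number of semisimple factors in such a chain.

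**Lemma A.5:** *If $\lambda(F)\ge1$, there is a subgroup $F_1\le F$ with $\lambda(F_1)<\lambda(F)$ and $|Fv|\le2^{O(\varphi\ell^3)}|F_1v|$.*

**Proof.** Let $N/N'$ be a semisimple factor in an optimal chain. It acts on the set $\mathcal O$ of $N'$-orbits in $Fv$. These orbits all have the same size, because $N'$ is normal.

Let $B\le N/N'$ be an elementary abelian 2-group. We claim that its orbits on $\mathcal O$ have size at most $(2n)^\varphi$. A Sylow 2-subgroup $P$ of the preimage of $B$ maps onto $B$. Given $u\in Fv$, apply Lemma A.1 to $P$ and $u$, obtaining a subgroup $H$. Then $Hu$ is the orbit of $u$ under a subgroup of $H$ with at most $\varphi$ generators. The image of that subgroup in $B$ has order at most $2^\varphi$, so $Hu$ meets at most $2^\varphi$ members of $\mathcal O$. Since $Pu$ is a union of at most $n^\varphi$ translates of $Hu$, the claim follows.

Applying Lemma A.4 to all the simple factors at once, we can write $N/N'$ as a product of $O(\ell^2)$ such groups $B$. Therefore

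$$|Nv|/|N'v|\le(2n)^{O(\varphi\ell^2)}=2^{O(\varphi\ell^3)}. \tag{4}$$

Let $F_1/N'$ be the normalizer in $F/N'$ of a Sylow 2-subgroup of $N/N'$. The Frattini argument gives $F=NF_1$. The set $F_1v$ consists of $|F_1v|/|N'v|$ members of $\mathcal O$, and each lies in a single $N$-orbit, of size $|Nv|$. Thus $|Fv|\le|F_1v|\,|Nv|/|N'v|$, and (4) gives the stated bound.

Now intersect the chain with $F_1$. The factors below $N'$ are unchanged. Those above $N$ are unchanged up to isomorphism, because $F=NF_1$. The remaining factor $(F_1\cap N)/N'$ has a normal 2-subgroup of odd index, so it is solvable. Hence $\lambda(F_1)<\lambda(F)$. $\square$

We finish with a standard argument showing that $\lambda(F)=O(\ell)$. Let $R_0$ be the solvable radical of $F$. While $R_{j-1}\ne F$, let $S_j/R_{j-1}$ be the socle of $F/R_{j-1}$, and let $R_j/S_j$ be the solvable radical of $F/S_j$. The socle $S_j/R_{j-1}$ is semisimple, say with $s_j$ simple factors, and has trivial centralizer. By Jordan's theorem, $s_1=O(n\log n)$.

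The kernel of the permutation action of $F$ on these $s_j$ factors, taken modulo $S_j$, embeds in a product of outer automorphism groups. It is therefore solvable modulo $S_j$, and lies in $R_j$. So $|F/R_j|$ divides $s_j!$, and hence $4^{s_{j+1}}$ divides $s_j!$. As $2^{s_j}$ does not divide $s_j!$, we get $s_{j+1}<s_j/2$. Thus $\lambda(F)=O(\ell)$.

After $O(\ell)$ applications of Lemma A.5 we reach a solvable subgroup $F'$ with $|Fv|\le2^{O(\varphi\ell^4)}|F'v|$. Lemma A.3 gives $H\le F'$ with $\bar H$ abelian and $|F'v|\le|F':H|\,|Hv|\le2^{O(\varphi\ell^3)}|Hv|$. This proves Theorem 3.2. $\square$

## Appendix B: Proof of Theorem 3.1

We first turn Theorem 3.2 into a statement about all closed groups.

**Lemma B.1:** *Let $G\le O(n)$ be closed, let $v\in\mathbb R^n$, and let $\kappa=\kappa(G,v)$. For every finite list $u_1,\dots,u_N\in Gv$, with repetitions allowed, there is a polynomial map $Q:\mathbb R^{2\kappa}\to\mathbb R^n$ of degree at most $n^2$ whose image contains at least a fraction $\alpha=2^{-C\kappa\log^4n}$ of the list.*

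**Proof.** Put $D=\dim(Gv)$ and $\varphi=\varphi(G,v)$. Call a set *toral* if it has the form

$$\Big\{\sum_{b=1}^n z^{a_b}w_b\ :\ z\in\mathbb C^\varphi,\ |z_1|=\dots=|z_\varphi|=1\Big\}, \tag{5}$$

where $a_b\in\{-1,0,1\}^\varphi$, $z^a=\prod_jz_j^{a_j}$, and $w_b\in\mathbb C^n$ with $\|w_b\|\le\|v\|$.

*Finite subgroups.* Suppose that the list lies in $Fv$ for a finite subgroup $F\le G$. Take $H$ from Theorem 3.2. For uniformly random $g\in F$, each $u_j$ lies in $gHv$ with probability $|Hv|/|Fv|\ge\alpha$. So some translate $gHv$ contains a fraction $\alpha$ of the list. By (F3), this translate lies in a toral set, with the vectors $gv_\chi$ as the nonzero $w_b$.

*The central torus.* We use the following structure of a compact Lie group (Hofmann & Morris, 2006, Chapter 6). The identity component is $G^0=\Gamma T$, where $\Gamma$ is connected and semisimple and $T$ is the identity component of the center of $G^0$. Moreover, $G=G^0F$ for a finite subgroup $F$. We can thus write $u_j=\gamma_ju_j'$ with $\gamma_j\in\Gamma$ and $u_j'\in TFv$.

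The finite group $T_k=\{\tau\in T:\tau^k=1\}$ is normal in $G$, so $T_kF$ is a finite subgroup. Choose points of $T_kFv$ that converge to the $u_j'$ as $k\to\infty$, and apply the finite case for each $k$. Along a subsequence, the exponents $a_b$ and the set of covered indices are constant, while the vectors $w_b$ and the parameters $z$ of the covered points converge. In the limit, one toral set (5) contains $u'_j$ for a fraction $\alpha$ of the indices $j$.

*The semisimple part.* Let $\Gamma_{\mathbb C}\le GL_n(\mathbb C)$ be the complexification of $\Gamma$. It is a connected algebraic group with semisimple Lie algebra $\mathfrak g$. Each tangent space $\mathfrak gu_j'$ has complex dimension at most $D$, because it is spanned by the real tangent space of $\Gamma u_j'\subseteq Gv$.

The nilpotent elements of $\mathfrak g$ are nilpotent matrices, and they form an irreducible variety $\mathcal N$ that spans $\mathfrak g$. For each $j$, the tuples $(X_1,\dots,X_D)\in\mathcal N^D$ such that $X_1u_j',\dots,X_Du'_j$ span $\mathfrak gu_j'$ therefore form a nonempty Zariski open set. By irreducibility, one tuple works for all $j$. Define

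$$P(t)=\exp(t_1X_1)\cdots\exp(t_DX_D),\qquad t\in\mathbb C^D.$$

This is a matrix polynomial of degree at most $D(n-1)$.

The map $t\mapsto P(t)u_j'$ into the orbit $\Gamma_{\mathbb C}u_j'$ has surjective differential at $0$. By Chevalley's theorem, its image contains a nonempty Zariski open subset $O_j$ of that orbit. Since $u_j$ lies in the same orbit, the set of $g\in\Gamma_{\mathbb C}$ with $g^{-1}u_j\in O_j$ is nonempty and Zariski open. By irreducibility of $\Gamma_{\mathbb C}$, one $g$ works for all $j$. Hence $u_j\in gP(\mathbb C^D)u_j'$ for every $j$.

Now set

$$Q(t,z)=\operatorname{Re}\Big(gP(t)\sum_bz^{a_b}w_b\Big),$$

with each $z_j^{-1}$ replaced by $\bar z_j$. This is a polynomial in the $2D+2\varphi$ real coordinates of $(t,z)$, of degree at most $D(n-1)+\varphi\le n^2$. Its image contains every $u_j$ for which $u_j'$ lies in (5). $\square$

We now prove the theorem, with $\kappa=\kappa(G)$ and $\alpha=2^{-C\kappa\log^4n}$. Every member of $\mathcal C_G$ has the form

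$$x\mapsto f(\theta,u_1^Tx,\dots,u_r^Tx),\qquad u_a\in Ge_{i_a}.$$

Suppose that $d$ points are shattered, and choose one such classifier for each of the $2^d$ labelings. At least a fraction $n^{-r}$ of them share the same indices $(i_1,\dots,i_r)$. Apply Lemma B.1 to the list of their vectors $u_1$, and keep only the classifiers whose $u_1$ is covered. Repeat for $u_2,\dots,u_r$. We obtain polynomial maps $Q_1,\dots,Q_r$ such that the family

$$x\mapsto f\big(\theta,Q_1(\xi_1)^Tx,\dots,Q_r(\xi_r)^Tx\big)$$

realizes at least $2^d(\alpha/n)^r$ labelings. After adding unused variables if necessary, this family has $k=p+2r\kappa$ real parameters. Its labeling of the $d$ points is determined by the signs of $d\Delta$ polynomials in these parameters, each of degree at most $\Delta n^2$.

A list of $N\ge k$ real polynomials of degree at most $E$ in $k$ variables has at most $(8eEN/k)^k$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Goldberg & Jerrum, 1995). If $d<k$ we are done. Otherwise,

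$$2^d(\alpha/n)^r\le\big(8e\Delta^2n^2d/k\big)^k .$$

Taking logarithms and using $k\log(d/k)\le d/2+k$, we get

$$d\le2r\log(n/\alpha)+2k\log(16e\Delta^2n^2),$$

which is the stated bound. $\square$

## Appendix C: Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** The closed groups that contain the permutation matrices and $-I$ were classified by Li and Whitney (1996). We give a direct argument for the part we need. We may assume that $n\ge10$, since smaller $n$ affect only the constants.

Let $\mathcal C$ be the class of single-feature thresholds. We will show that either $\kappa(G)\ge n-3$ or $|Ge_1|\le16n^2$. In the first case, the rate is $\Theta(n/\epsilon)$ by Theorem 4.1 and the bound $\mathrm{VC}(\mathcal C_G)\le n+1$. In the second, $\mathcal C_G$ labels $d$ points in at most $16n^2(d+1)$ ways. So $\mathrm{VC}(\mathcal C_G)=O(\log n)$, and the rate is $\Theta((\log n)/\epsilon)$.

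Let $R_0=\{e_i-e_j:i\ne j\}$ and $R=GR_0$, and let $U$ be the real span of $R$. Its dimension $k$ is $n-1$ or $n$. The reflections along vectors of $R$ are conjugates of transpositions, so the closed group $W$ that they generate is a normal subgroup of $G$. Each set $gR_0$ is connected under non-orthogonality and spans a hyperplane, and no two hyperplanes are orthogonal. Hence $R$ is connected, and $W$ acts irreducibly on $U$.

An infinite, irreducible, closed group generated by reflections is the full orthogonal group (Eaton & Perlman, 1977). So if $W$ is infinite, then $\dim(Ge_1)\ge n-2$.

If $W$ is finite, then since $k\ge9$ it has type $A_k$, $B_k$ or $D_k$ (Humphreys, 1990). Its normalizer in $O(U)$ is its extension by the symmetries of its Coxeter diagram, of which there are at most two. As $\dim U^\perp\le1$, we get $|G:W|\le4$.

In type $A_k$ we have $|W|\le(n+1)!$, and $(n-1)!$ elements of $W$ fix $e_1$. So $|We_1|\le n(n+1)$.

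In types $B_k$ and $D_k$, there is an orthonormal basis of $U$ in which $W$ acts by signed permutations and contains all even sign changes. Let $w$ be the projection of $e_1$ onto $U$, written in this basis. It is orthogonal to the $n-2$ roots $e_j-e_{j+1}$, $2\le j<n$, which are linearly independent and connected. In the new basis, each root has either one nonzero coordinate or two of equal magnitude. The supports of these roots cover at least $n-2$ coordinates, and by connectedness $w$ has the same magnitude on all of them. If this magnitude is zero, then $|We_1|\le4n^2$. If it is not, then $n-3$ of these coordinates give dissociated characters of the group of even sign changes, all occurring in $e_1$. So $\varphi(G)\ge n-3$. $\square$

**Proof of Theorem 5.2.** Let $G$ act on $\mathbb R^{n\times n}$ by left multiplication. The orbit of the identity matrix $I$ is $G$ itself. A character that occurs in $I$ has an eigenvector in $\mathbb C^n$, namely a nonzero column of its eigenmatrix. Given finitely many nonzero vectors in $\mathbb C^n$, some real vector is orthogonal to none of them. Hence $\kappa(G,I)\le\kappa^*$.

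Suppose that classifiers $x\mapsto f(\theta,gx)$ shatter $d$ points. Apply Lemma B.1, in dimension $n^2$, to the list of their $2^d$ matrices $g$. A fraction $2^{-O(\kappa^*\log^4n)}$ of the labelings is then realized by a family $f(\theta,Q(\xi)x)$ with at most $p+2\kappa^*$ parameters, where $Q$ has degree at most $n^4$. Counting sign patterns as in Appendix B gives the upper bound.

For the lower bound, Theorem 4.1 and (3) give a halfspace $h$ with $\mathrm{VC}(\{h\}_G)\ge\max_v\varphi(G,v)/147$. It remains to show that $h(x)=1\{s(x)\ge1\}$, with $s(x)=\sum_ix_i^3$, satisfies $\mathrm{VC}(\{h\}_G)\ge D$, where $D=\dim G$.

For $A$ in the Lie algebra of $G$, the derivative of $s(\exp(tA)x)$ at $t=0$ is $3\sum_{i,j}A_{ij}x_i^2x_j$. This cubic form vanishes identically only if $A=0$. So there are points $x^{(1)},\dots,x^{(D)}$ at which its values are linearly independent functions of $A$. After a small perturbation we may assume that $s(x^{(a)})\ne0$ for all $a$, and after rescaling that $s(x^{(a)})=1$. Both steps preserve independence. The map $g\mapsto(s(gx^{(a)}))_{a\le D}$ is then a local diffeomorphism at the identity. Its image contains a neighborhood of $(1,\dots,1)$, so the $D$ points are shattered. $\square$
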